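# The Price of Greed in Global Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global bandit, the expected reward of each arm is a known, invertible, Hölder continuous function of one unknown parameter. Atan, Tekin and van der Schaar showed that a greedy policy has regret $O(K^{\gamma/2}T^{1-\gamma/2})$ with $K$ arms and $T$ rounds, where $\gamma\le1$ is the informativeness of the arms. They obtained $\tilde O(\sqrt{KT})$ regret by adding exploration. We determine how far the first bound can be improved while remaining greedy. The exponent $1-\gamma/2$ is tight for their policy and for its Bayesian counterpart. We then consider all policies that are greedy with respect to some calibrated reward estimates, or equivalently, all Bayesian incentive-compatible policies. Up to logarithmic factors, their optimal Bayesian regret under the worst prior is $T^{1/(1+\gamma)}$. For $\gamma<1$, this rate lies strictly between the two known ones. The lower bound uses two arms, and the upper bound holds for every prior with no dependence on $K$. We also find the optimal order of the bounded, parameter dependent regret. If the parameter set need not be an interval, no calibrated greedy policy improves on $T^{1-\gamma/2}$.

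## I. Introduction

A learner in a multi-armed bandit (MAB) problem usually has to select arms that look inferior in order to find out whether they are. The *global bandit* (GB) model of Atan, Tekin and van der Schaar [1] is an exception. Every arm carries information about a common parameter, so a learner that always selects the apparently best arm still succeeds. Their Weighted-Arm Greedy Policy (WAGP) has bounded regret for each parameter value and worst-case regret $O(K^{\gamma/2}T^{1-\gamma/2})$.

The lower bound in [1] is $\Omega(\sqrt T)$ and does not grow faster when the arms are less informative. It is nearly attained there by a second policy, BUW, which explores with an upper confidence bound rule. This leaves open whether the dependence on $\gamma$ comes from the analysis, from the particular estimator, or from being greedy.

The last question needs a restriction on the estimates, since any policy is greedy for estimates invented to justify it. We require *calibration*: given the estimates and the selected arm, the true expected rewards equal the estimates on average. The learner may otherwise discard, combine or randomize its data as it pleases. We show that this freedom improves the regret exponent from $1-\gamma/2$ to $1/(1+\gamma)$, and no further.

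**Example 1:** In the drug dosage application of [1], arms are doses. A calibrated greedy policy is one under which a patient who knows the protocol and is told her dose has no reason to ask for another. Our results give the cost of this guarantee.

**Example 2:** Let $x=2\theta-1$, and let two arms have expected rewards $\frac12+\frac{x^3}{16}$ and $\frac12+\frac x8$, so that $\gamma=1/3$. The worst-case regret exponent of the WAGP is $5/6$, and that of the best calibrated greedy policy is $3/4$. With free exploration, $1/2$ is achievable.

Section II lists the results and Section III reviews earlier work. Section IV defines the problem. Section V gives a policy, and Section VI gives upper and lower bounds on the regret. Section VII treats other parameter sets and Section VIII concludes. The proofs are in the Appendices.

## II. Contribution and Key Results

Below, $\gamma_2\le1$ is the Hölder exponent of the reward functions, $1/\gamma_1\le1$ is that of their inverses, and $\gamma=\gamma_2/\gamma_1$.

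- We give a fixed two-armed GB in which, for each $T$, a two-point prior forces regret $\Omega(T^{1/(1+\gamma)})$ on every calibrated greedy policy.
- We give a calibrated greedy policy with regret $\tilde O(T^{1/(1+\gamma)})$ for every GB and every prior. The constants depend on neither the prior nor $K$.
- When the suboptimality distance is at least $\Delta$, the same policy has total regret $\tilde O(\Delta^{-\gamma_1})$. This is optimal among calibrated greedy policies up to logarithmic factors.
- We show that the exponents of $T$ and $\Delta$ proved in [1] for the WAGP cannot be improved.
- For general compact parameter sets, the optimal rate of calibrated greedy policies is $\Theta(T^{1-\gamma/2})$.

## III. Related Work

### A. Globally-informative MAB

Mersereau, Rusmevichientong and Tsitsiklis [2] analyzed a greedy policy for rewards that are linear in a scalar parameter, where $\gamma=1$. The non-linear model is due to [1]. Wang, Zhou and Shen [3] extended it to groups of arms, again with an upper bound whose exponent depends on the informativeness and a lower bound of order at most $\sqrt T$ in the horizon.

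### B. Structured MAB

Lattimore and Munos [4] gave conditions for bounded regret under general reward structures. Slivkins, Xu and Zuo [5] characterized the finite structures in which a greedy policy has sublinear regret. Neither work determines the best worst-case exponent of a greedy policy.

### C. Incentivized Exploration

Bayesian incentive-compatible exploration originates with Kremer, Mansour and Perry [6] and Che and Hörner [7]. Mansour, Slivkins and Syrgkanis [8] obtained $\sqrt T$ regret with constants that can be arbitrarily large, depending on the prior. Sellke and Slivkins [9] determined the number of rounds needed for exploration, up to a polynomial, for independent priors. For linear bandits, this number can be exponential in the dimension [10], but it is polynomial on the unit ball under conditions on the prior [11].

We borrow two ideas from this literature. Exploration can be hidden among exploitation [8], and a very small amount of exploration can be made to grow exponentially [7], [9], [11]. Our lower bound is a limit on the speed of this growth. Our upper bound attains that speed in GBs without assumptions on the prior or on $K$.

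| Policy | Worst-case regret | Parameter dependent regret |
|---|---|---|
| WAGP, upper bound [1] | $O(T^{1-\gamma/2})$ | $\tilde O(\Delta^{\gamma_2-2\gamma_1})$ |
| BUW (explores) [1] | $\tilde O(\sqrt T)$ | bounded |
| Any policy, lower bound [1] | $\Omega(\sqrt T)$ | $\Omega(1)$ |
| WAGP, lower bound (this paper) | $\Omega(T^{1-\gamma/2})$ | $\Omega(\Delta^{\gamma_2-2\gamma_1})$ |
| Best calibrated greedy policy (this paper) | $\tilde\Theta(T^{1/(1+\gamma)})$ | $\tilde\Theta(\Delta^{-\gamma_1})$ |

*Table I. Comparison with [1]. Factors of $K$ are omitted in the first two rows.*

## IV. Problem Formulation

### A. Arms, Reward Functions and Informativeness

The arms are $1,\dots,K$ and the global parameter is $\theta_*\in\Theta=[0,1]$. In round $t$ the learner selects an arm $I_t$ and receives a reward in $[0,1]$, drawn independently with mean $\mu_{I_t}(\theta_*)$. The functions $\mu_k$ are known.

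**Assumption 1.** There are $D_1,D_2>0$ and $0<\gamma_2\le1\le\gamma_1$ such that, for all $k,\theta,\theta'$,
$$D_1|\theta-\theta'|^{\gamma_1}\le|\mu_k(\theta)-\mu_k(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

This is the assumption of [1], with the worst constants over the arms. It makes each $\mu_k$ strictly increasing or strictly decreasing. The *informativeness* is $\gamma=\gamma_2/\gamma_1$. The letters $c,C$ denote positive constants that depend only on $D_1,D_2,\gamma_1,\gamma_2$.

### B. Definition of the Regret

Let $\mu^*=\max_k\mu_k$, and let $\mathcal K^*(\theta)$ be the set of optimal arms at $\theta$. The parameter is drawn from a known prior $\Pi$, which may be any distribution on $\Theta$. The one-step regret is $r_t=\mu^*(\theta_*)-\mu_{I_t}(\theta_*)$, and
$$\mathrm{Reg}(\Pi,T)=\sum_{t=1}^T\mathbb E[r_t].$$
A lower bound on this quantity also bounds the worst case over $\theta_*$ considered in [1].

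**Definition 1.** For $\Delta\in(0,1]$, a prior is *$\Delta$-separated* if, for each $\theta$ in its support, some arm is optimal throughout $[\theta-\Delta,\theta+\Delta]\cap\Theta$.

When the optimal arm at $\theta$ is unique, this says that the suboptimality distance of [1] is at least $\Delta$.

### C. Calibrated Greedy Policies

**Definition 2.** A policy is *calibrated greedy* for $\Pi$ if in each round there are estimates $\hat\mu_t=(\hat\mu_{k,t})_k$, computed from past observations and independent coins, such that
$$I_t\in\arg\max_k\hat\mu_{k,t}\qquad\text{and}\qquad\mathbb E[\mu_k(\theta_*)\mid\hat\mu_t,I_t]=\hat\mu_{k,t}\ \text{ for all }k.$$

This is equivalent to the incentive-compatibility condition of [6], [8]:
$$\mathbb E\big[(\mu_k(\theta_*)-\mu_j(\theta_*))\,\mathbf 1\{I_t=k\}\big]\ge0\quad\text{for all }j,k,t.\tag{1}$$
One direction is the tower property. For the other, take $\hat\mu_{k,t}=\mathbb E[\mu_k(\theta_*)\mid I_t]$.

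The policies that we construct replace each reward by a Bernoulli variable $Y_t$ whose conditional mean is that reward. We write $\Pi_t$ for the posterior given $H_t=(I_s,Y_s)_{s\le t}$. Conditioning also on the policy's own coins does not change $\Pi_t$.

The simplest calibrated greedy policy is the *Posterior Greedy Policy* (PGP), which selects the arm with the largest mean under $\Pi_{t-1}$. The WAGP uses no prior and need not be calibrated, so we treat it separately.

## V. Foresighted Greedy Policy (FGP)

For a distribution $P$ on $\Theta$, define
$$b(P)=\max_k\mathbb E_P\mu_k,\qquad \rho(P)=\mathbb E_P\mu^*-b(P),$$
and let $a(P)$ be the first arm attaining $b(P)$. Thus $\rho(P)$ is the one-step regret of acting greedily on the belief $P$.

A *plan* is a randomized rule for selecting arms over a fixed number of rounds, using the binary observations from those rounds. It is *admissible for $P$* if it satisfies (1) when $\theta_*\sim P$.

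> **Algorithm 1: The FGP**
>
> For each epoch $i=1,2,\dots$, set $n=2^i$ and repeat the following block $i^3$ times.
>
> 1. Let $P$ be the current posterior.
> 2. Among the $2n$-round plans admissible for $P$, choose one that minimizes $\mathbb E\rho(P')$ to within $1/n$, where $P'$ is the posterior when the plan ends.
> 3. Run this plan with fresh coins.

Condition (1) holds given the history at the start of each block, so the FGP is calibrated greedy. It uses neither $T$ nor $\Delta$. We make no claim about its computational cost.

The analysis exhibits an explicit plan for Step 2. The plan first uses an exponentially unlikely run of observations to justify selecting a new and useful arm. It then repeatedly doubles the probability with which such an arm can be selected.

## VI. Regret Analysis

### A. Preliminaries for the Regret Analysis

The loss caused by an error of size $\eta$ in the parameter is measured by
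$$\omega(\eta)=\sup_{\theta\in\operatorname{supp}\Pi}\ \min_{k\in\mathcal K^*(\theta)}\ \max_{\theta'\in\Theta:\,|\theta'-\theta|\le\eta}\big(\mu^*(\theta')-\mu_k(\theta')\big).$$
Assumption 1 gives $\omega(\eta)\le2D_2\eta^{\gamma_2}$. For a $\Delta$-separated prior, $\omega(\eta)=0$ whenever $\eta\le\Delta$.

**Proposition 1.** Let $n$ be a power of two exceeding an absolute constant, and let $\beta=1/(50000\log n)$. For every $\eta\in(0,1]$ and every $P$ supported in $\operatorname{supp}\Pi$, some $2n$-round plan admissible for $P$ satisfies
$$\mathbb E\rho(P')\le(1-\beta)\rho(P)+\beta\,C\log^3n\left(\omega(\eta)+\frac1{n\eta^{\gamma_1}}+\frac1{\sqrt n}\right).$$

The middle term explains the improvement over [1]. Resolving the parameter to accuracy $\eta$ with a weakly informative arm takes about $\eta^{-2\gamma_1}$ rounds. Proposition 1 brings the one-step regret down to about $\eta^{\gamma_2}$ in roughly $\eta^{-\gamma_1-\gamma_2}$ rounds.

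### B. Worst-case Regret Bound for the FGP

**Theorem 1.** Under Assumption 1, for every $K$ and every prior, the FGP satisfies $\mathbb E[r_t]\le Ct^{-\gamma/(1+\gamma)}\log^5(2t)$ for all $t$. Consequently,
$$\mathrm{Reg}(\Pi,T)\le C\,T^{\frac1{1+\gamma}}\log^5(2T).$$

### C. Parameter Dependent Regret Bound for the FGP

**Theorem 2.** Under Assumption 1, for every $K$ and every $\Delta$-separated prior, the FGP satisfies
$$\sup_T\mathrm{Reg}(\Pi,T)\le C\Delta^{-\gamma_1}\log^7(2/\Delta).$$

The FGP therefore retains bounded regret. Its exponent $\gamma_1$ is smaller than the exponent $2\gamma_1-\gamma_2$ of the WAGP whenever $\gamma<1$.

### D. Lower Bound for All Calibrated Greedy Policies

Write $x^{[p]}=\operatorname{sgn}(x)|x|^p$. Consider two Bernoulli arms with
$$\mu_1(\theta)=\tfrac12+\tfrac1{16}(2\theta-1)^{[\gamma_1]},\qquad\mu_2(\theta)=\tfrac12+\tfrac18(2\theta-1)^{[\gamma_2]}.\tag{2}$$
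They satisfy Assumption 1 with $D_1=\gamma_2/8$ and $D_2=\gamma_1/4$.

For $\Delta\in(0,\frac12]$, let $\Pi_\Delta$ give mass $1/17$ to $\theta_+=\frac12+\Delta$ and mass $16/17$ to $\theta_-=\frac12-\Delta$. This prior is $\Delta$-separated, and $\mu_k(\theta_\pm)=\frac12\pm\kappa_k$, where
$$\kappa_1=(2\Delta)^{\gamma_1}/16,\qquad\kappa_2=(2\Delta)^{\gamma_2}/8.$$
Arm 2 is optimal at $\theta_+$, and arm 1 is optimal at $\theta_-$.

**Theorem 3.** On the instance (2), every calibrated greedy policy for $\Pi_\Delta$ satisfies
$$\mathrm{Reg}(\Pi_\Delta,T)\ge\frac1{136}\min\Big\{\kappa_2T,\ \frac1{500\kappa_1}\Big\}.$$
In particular:

(i) If $2\Delta=T^{-1/(\gamma_1+\gamma_2)}$, the regret is at least $T^{1/(1+\gamma)}/4250$.

(ii) For each $\Delta$ and all large $T$, the regret is at least $(2\Delta)^{-\gamma_1}/4250$.

The same bounds hold if (1) is relaxed to $\mathbb E[\mu_2(\theta_*)-\mu_1(\theta_*)\mid I_t=2]\ge-\kappa_2/6$.

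Theorems 1 and 2 are thus optimal up to logarithmic factors. The prior in (i) depends on $T$, as the worst parameter does in [1].

**Remark 1.** The following heuristic explains the exponent. After $n$ selections of arm 1, the data favor arm 2 with probability about $\exp(-1/(n\kappa_1^2))$. Doubling the probability of selecting arm 2 takes about $\kappa_2^{-2}$ rounds. The total time $n+1/(n\kappa_1^2\kappa_2^2)$ is at best of order $1/(\kappa_1\kappa_2)$. This is the geometric mean of the times that the two arms need to distinguish $\theta_+$ from $\theta_-$.

### E. Lower Bound for the WAGP and the PGP

**Theorem 4.** On the instance (2), for all sufficiently small $\Delta$ and all $T\ge2\lceil(2\Delta)^{-2\gamma_1}\rceil$, both the WAGP and the PGP satisfy
$$\mathrm{Reg}(\Pi_\Delta,T)\ge c\,\Delta^{\gamma_2-2\gamma_1}.$$
Hence both have worst-case regret $\Omega(T^{1-\gamma/2})$. The PGP has regret at most $CT^{1-\gamma/2}$ for every GB and every prior.

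Replacing the estimator of [1] by the full posterior therefore leaves the exponent unchanged. The gain in Theorem 1 comes from basing each choice on only part of the data.

## VII. Extension: Parameter Sets That Are Not Intervals

The parameter set is taken to be an interval in [1] for convenience. For our question this choice matters, because an invertible reward function on a disconnected set need not be monotone.

**Theorem 5.** For each $T$ there is a two-armed instance on a three-point set $\Theta\subset[0,1]$, satisfying Assumption 1 with $D_1=1/16$ and $D_2=1$, on which every calibrated greedy policy for the uniform prior has regret at least $T^{1-\gamma/2}/24$. Conversely, under Assumption 1 on any compact $\Theta\subset[0,1]$, every prior admits a calibrated greedy policy with regret at most $CT^{1-\gamma/2}$.

## VIII. Conclusion

A policy that may explore freely can make its regret exponent independent of the informativeness. A calibrated greedy policy cannot. Its best exponent is $1/(1+\gamma)$ on an interval and $1-\gamma/2$ on general parameter sets. It remains open whether the logarithmic factors in Theorems 1 and 2 are needed, and whether the same rates are possible when the prior is only partly known.

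## IX. Appendices

### A. Preliminaries

The function $\rho$ is concave, so $\mathbb E\rho(\Pi_t)$ is non-increasing in $t$. Summing (1) over $k$ with $j=a(P)$ shows that each round of a plan admissible for $P$ has expected regret at most $\rho(P)$.

**Lemma 1.** For every policy that uses the binary observations and every $t\ge1$, we have $\mathbb E\rho(\Pi_t)\le Ct^{-\gamma/2}$. If $\Pi$ is $\Delta$-separated, then also $\mathbb E\rho(\Pi_t)\le2e^{-2t\kappa^2}$, where $\kappa=D_1(\Delta/2)^{\gamma_1}$.

*Proof.* The quantity $\mathbb E\rho(\Pi_t)$ is at most the expected one-step regret of any arm chosen as a function of $H_t$. Let $\sigma_k=1$ if $\mu_k$ is increasing and $\sigma_k=-1$ otherwise. Put
$$M(\theta)=\sum_{s\le t}\sigma_{I_s}(\mu_{I_s}(\theta)-Y_s),$$
and let $\hat\theta$ minimize $|M|$ over $\Theta$. Every summand is continuous and increasing, and $M(\hat\theta)$ lies between $0$ and $M(\theta_*)$. Hence
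$$tD_1|\hat\theta-\theta_*|^{\gamma_1}\le|M(\hat\theta)-M(\theta_*)|\le|M(\theta_*)|.$$
Given $\theta_*$, the summands of $M(\theta_*)$ are martingale differences with conditional range one. Thus $\mathbb E|M(\theta_*)|\le\sqrt t/2$, and the Azuma–Hoeffding inequality gives $\Pr(|M(\theta_*)|\ge t\kappa)\le2e^{-2t\kappa^2}$.

An arm that is optimal at $\hat\theta$ loses at most $2D_2|\hat\theta-\theta_*|^{\gamma_2}$. Jensen's inequality gives the first claim.

If $|M(\theta_*)|<t\kappa$, a support point nearest to $\hat\theta$ is within $\Delta$ of $\theta_*$. The arm that Definition 1 assigns to this point is then optimal at $\theta_*$. This gives the second claim. ∎

From here to the end of Appendix C, $n$ is a sufficiently large power of two, $\Lambda=\log n$ and $\xi=n^{-3}$.

**Lemma 2.** If $Z\le1$ and $\mathbb EZ\ge z\ge4/n$, then $x\Pr(Z\ge x)\ge z/(2\Lambda)$ for some $x\in[z/2,1]$.

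*Proof.* Otherwise $\mathbb EZ\le\frac z2+\int_{z/2}^1\frac{z}{2\Lambda x}\,dx<z$. ∎

We now set up a way to describe plans. Fix $P$ and write $\langle g,f\rangle=\int gf\,dP$.

*Groups.* A group is an event $A$ determined by past observations and coins. Its *profile* is $g_A(\theta)=\Pr(A\mid\theta_*=\theta)$. Profiles of disjoint groups add. Using a fresh coin, a group with profile $g$ can be split into groups with profiles $\lambda g$ and $(1-\lambda)g$.

*Pools.* The *greedy arm* of a profile $g$ is the first maximizer of $\langle g,\mu_k\rangle$. In each round we designate one group $A$ as the *pool*. The plan selects the greedy arm of $g_A$ if $A$ has occurred, and the greedy arm of $1-g_A$ otherwise. Such a round satisfies (1). All profiles, greedy arms and durations below are deterministic once $P$ is fixed.

*Tests.* A test with threshold $y_0$ and margin $x\in(0,1]$ uses $\lceil2\Lambda/x^2\rceil\le3\Lambda/x^2$ fresh observations. It is passed if their average is at least $y_0$. Let $\phi(y)$ be the probability of passing when the observations have mean $y\in[0,1]$. This function is continuous and non-decreasing. By Hoeffding's inequality,
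$$\phi(y)\le\xi\ \text{ for }y\le y_0-x,\qquad\phi(y)\ge1-\xi\ \text{ for }y\ge y_0+x.$$
Suppose that a group with profile $g$ stays inside a pool with greedy arm $a$ for the duration of a test. The part of the group that passes then has profile $g\,\phi(\mu_a)$.

### B. Preliminary Results

Fix $P$ and $\eta$ as in Proposition 1. Write $b=b(P)$, $\rho=\rho(P)$, $a_0=a(P)$ and $\omega=\omega(\eta)$. Also put
$$\kappa=D_1\eta^{\gamma_1}\le1,\qquad s=s(P)=\mathbb E_P|\mu_{a_0}-b|.$$
The next two lemmas assume that, for a sufficiently large absolute constant $C_0$,
$$\rho\ge C_0\left[\Lambda(s+\omega)+\Lambda^3\Big(\frac1{n\kappa}+\frac1{\sqrt n}\Big)\right].\tag{3}$$

**Lemma 3.** Under (3), an admissible plan of at most $3n/4$ rounds produces the following:

- a pool whose greedy arm $a^\circ$ satisfies $\mathbb E_P(\mu_{a^\circ}-b)_+\ge v$, where $v=\rho/(256\Lambda)$;
- a subgroup of this pool, the *probe*, with constant profile $p=e^{-J}\le\xi$, where
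$$J\Lambda^4/\rho^2\le55n/C_0^2;\tag{4}$$
- a group disjoint from the pool, the *reserve*, with constant profile $1/4$.

*Proof.* **Step 1: a target interval.** By Lemma 2 there is $\delta\in[\rho/2,1]$ with $\delta\,P(\mu^*\ge b+\delta)\ge\rho/(2\Lambda)$. Let $S_k$ be the set of $\theta\in\operatorname{supp}P$ such that $\mu_k(\theta)=\mu^*(\theta)\ge b+\delta$, and $\mu_k\ge\mu^*-\omega$ on $[\theta-\eta,\theta+\eta]\cap\Theta$. These sets are closed and cover $\operatorname{supp}P\cap\{\mu^*\ge b+\delta\}$.

After reflecting $\Theta$ if necessary, the sets $S_k$ of the increasing arms cover at least half of this mass. Let $\theta_0$ be the smallest point of their union, and let $k$ be an increasing arm with $\theta_0\in S_k$. Put $G=[\theta_0,1]$, $\pi=P(G)$ and $u=\pi\delta$. Then $u\ge\rho/(4\Lambda)$ and
$$\mu_k\ge b+\delta\ \text{ on }G,\qquad\mu_k\ge\mu_{a_0}-\omega\ \text{ on }[\theta_0-\eta,\theta_0]\cap\Theta.\tag{5}$$
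By (3), $s+\omega+2\xi\le u/8$.

**Step 2: a rare event.** Select $a_0$ for $N=n/2$ rounds. Convert each observation $Y$ into a random sign with conditional mean $\sigma_{a_0}(Y-\mu_{a_0}(\theta_0))$, where $\sigma_{a_0}$ is as in Lemma 1. Given $\theta$, the signs are independent. Their mean is increasing in $\theta$, vanishes at $\theta_0$, and is at most $-\kappa$ for $\theta\le\theta_0-\eta$.

Let $h$ be the least even integer with $h\ge3\Lambda/\kappa$. Then $h\le5\Lambda/\kappa\le N$, by (3) and $\rho\le1$. The *seed* is the event that the signs sum to at least $h$ and an independent fair coin shows heads. Its profile $g^\circ$ is non-decreasing. Put $g_0=g^\circ(\theta_0)$.

Write $\mathrm{kl}$ for the binary relative entropy. The standard bound $\Pr(\mathrm{Bin}(N,\frac12)=j)\ge e^{-N\,\mathrm{kl}(j/N,1/2)}/(N+1)$ [12, Ch. 11] and the inequality $\mathrm{kl}(\frac{1+y}2,\frac12)\le y^2$ give
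$$g_0\ge\frac{e^{-h^2/N}}{2(N+1)}.$$
Suppose that the signs have mean $-z\le-\kappa$. Relative to fair signs, a sequence with $N_+$ pluses and $N_-\le N_+-h$ minuses has likelihood ratio
$$(1-z)^{N_+}(1+z)^{N_-}\le(1-z)^h\le\xi.$$
Hence $g^\circ(\theta)\le\xi g_0$ for $\theta\le\theta_0-\eta$.

From the event that the coin shows tails, split off the probe, with $p=\xi g_0$, and the reserve. Then $J\le5\Lambda+50\Lambda^2/(n\kappa^2)$, and (4) follows from (3).

**Step 3: trimming the seed.** The seed may be dominated by parameters of very small prior mass, in which case its greedy arm is of little use. We remove such parameters in a sequence of steps.

Let $g\le g^\circ$ be the current profile of the seed, and let $W=\langle g,\mathbf 1_G\rangle$. The pool is the union of the seed and the probe. Let $a$ be its greedy arm. If $\mathbb E_P(\mu_a-b)_+\ge u/64$, we stop and set $a^\circ=a$. This suffices because $u/64\ge v$.

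Suppose that we do not stop, and that $W\ge g_0\pi/2$, as is true initially. By (5) and the bounds on $g^\circ$,
$$\langle g+p,\mu_k-b\rangle\ge\delta W-g_0(s+\omega+2\xi)\ge\delta W-g_0u/8.$$
Since $g\le g_0$ outside $G$ and $\mathbb E_P\mu_a\le b$,
$$\langle g+p,\mu_a-b\rangle\le\langle g\mathbf 1_G,\mu_a-b\rangle+g_0u/64.$$
Arm $a$ is greedy for $g+p$, so
$$\langle g\mathbf 1_G,\mu_a-b\rangle\ge\delta W-g_0u/4\ge\delta W/2.$$
Apply Lemma 2 under the probability measure $Q=g\mathbf 1_GP/W$. It gives $x\in[\delta/4,1]$ with $Q(\mu_a\ge b+x)\ge\delta/(4\Lambda x)$.

Give the seed a test with threshold $b+3x/4$ and margin $x/4$, and keep only the part that *fails*. This takes $m\le48\Lambda/x^2$ rounds and lowers $\log W$ by at least
$$\frac{(1-\xi)\delta}{4\Lambda x}\ge\frac{m\delta^2}{1536\Lambda^2}.\tag{6}$$

We check that $W\ge g_0\pi/2$ persists through the first $n$ steps. By Markov's inequality, the set $\{\mu_a\ge b+x/2\}$ has $P$-mass at most $(u/64)/(\delta/8)=\pi/8$. Since $\mu_a$ is monotone, this set is empty or is an interval containing $0$ or $1$. Intervals that contain the same endpoint are nested, so the union of these sets over all steps so far has mass at most $\pi/4$. Outside the union, $g\ge(1-\xi)^ng^\circ\ge\frac23g^\circ$. Therefore
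$$W\ge\tfrac23g_0\cdot\tfrac34\pi=g_0\pi/2.$$

In particular $p\le W\le1$ during these steps. By (6) and (4), their total duration is at most $1536J\Lambda^2/\delta^2\le n/4$. Each step takes at least one round, so the procedure stops within $n/4$ rounds. ∎

The next lemma raises the probability of selecting a useful arm to a constant. The greedy arm of the pool can change as the pool grows. A small loss at each change would accumulate over the many doublings, and bounding the number of changes would introduce $K$. We avoid both problems with a potential that a change of greedy arm cannot decrease. The monotonicity argument is the alternating maximization familiar from the concave-convex procedure [13].

**Lemma 4.** Under (3), the plan of Lemma 3 can be continued admissibly for at most $n/4$ rounds to produce a group $A$ and an arm $a$ with $\langle g_A,\mu_a-b\rangle\ge v/96$.

*Proof.* **Step 1: tests and potential.** By (3), $v\ge1/n$. Let $L=\lceil\log_2(8/v)\rceil=O(\Lambda)$ and $w_j=4^{j-L}$ for $0\le j\le L$. Then $1\le\sum_jw_j\le4/3$.

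For $1\le j\le L$, let $\phi_j$ and $\psi_j$ be the passing probabilities of the tests with margin $2^{-j}/8$ and thresholds $b-2^{-j}$ and $b-\frac342^{-j}$, respectively. Both tests take $m_j\le192\cdot4^j\Lambda$ rounds. Put $\phi_0\equiv1$. For every $y\in[0,1]$ and $j\ge1$:

(a) $\phi_j(y)\ge1-\xi$ or $\psi_j(y)\le\xi$.

(b) For each $l>j$, $\psi_j(y)\ge1-\xi$ or $\phi_l(y)\le\xi$.

For (a), compare $y$ with $b-\frac782^{-j}$. For (b), compare it with $b-\frac582^{-j}$.

Define
$$\Phi_j(y)=\int_b^y\phi_j,\qquad F_j(q,y)=\min_{y'\in[0,1]}\{\Phi_j(y')+q(y-y')\}.$$
The function $\Phi_j$ is convex. The error bounds for the tests and $\xi\le2^{-L-1}$ give $\Phi_j(y)\ge(y-b)_+-2^{1-j}$. The definition of $F_j$ gives three properties:

(F1) $F_j(\cdot,y)$ is concave and 1-Lipschitz. It attains its maximum $\Phi_j(y)$ at $q=\phi_j(y)$.

(F2) $F_j(q,y)-qy$ does not depend on $y$.

(F3) $F_j(q,y)\le q(y-b)$.

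We maintain a scale $\alpha$ and disjoint groups $A_0,\dots,A_L$ with profiles $\alpha w_jq_j$, where $q_j:\Theta\to[0,1]$ and $q_0\equiv1$. Their union is the pool. For the current arm $a$, the potential is
$$V=\sum_{j=0}^Lw_j\,\mathbb E_PF_j\big(q_j(\theta),\mu_a(\theta)\big).$$

To initialize, set $\alpha=p/2$ and split groups with constant profiles $\alpha w_j$ from the probe. Keep the pool of Lemma 3 for $m_L$ rounds. Let $A_j$ be the part of the $j$th group that passes the test $\phi_j$, with no test for $j=0$. Then $q_j=\phi_j(\mu_{a^\circ})$. With $a=a^\circ$, property (F1) gives
$$V\ge\sum_jw_j(v-2^{1-j})\ge v-4\cdot2^{-L}\ge v/2.$$

**Step 2: doubling the scale.** While $\alpha\le1/24$, perform the following *sweep*. Split from the reserve a group with constant profile $3\alpha$, called the *cohort*. Split from the cohort a spare group with the same profile as $A_0$. Then perform stages $j=1,\dots,L$.

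At the start of stage $j$, the cohort has profile $3\lambda\alpha q_{j-1}$ for some constant $\lambda\in(0,1]$. Let $a_j$ be the greedy arm of the pool.

1. Split the cohort into $3/w_{j-1}$ batches, each with profile $\lambda\alpha w_{j-1}q_{j-1}$.
2. Each batch in turn takes the place of a $\lambda$-fraction of $A_{j-1}$ in the pool for $m_j$ rounds, and takes the test $\phi_j$. The profile of the pool is unchanged, so its greedy arm remains $a_j$.
3. During the last $m_j$ of these rounds, each $A_l$ with $l>j$ takes the test $\psi_j$.
4. At the end of the stage, restore $A_{j-1}$, discard the parts that failed a test, and set
$$q_j\leftarrow q_{j-1}\,\phi_j(\mu_{a_j}),\qquad q_l\leftarrow q_l\,\psi_j(\mu_{a_j})\quad(l>j).\tag{7}$$
5. Discard the old $A_j$. Split from the surviving cohort a new $A_j$ and a spare group, each with profile $\alpha w_jq_j$.

These splits are possible because $2\sum_jw_j<3$. Later stages of the sweep do not change $q_j$. After stage $L$, merge each $A_j$ with its spare group. This doubles $\alpha$ and leaves every $q_j$ unchanged.

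The cohorts of all sweeps have total profile at most $3\cdot2/24=1/4$, so the reserve suffices. A stage takes $3m_j/w_{j-1}=O(4^L\Lambda)$ rounds, and there are at most $2J$ sweeps. Including initialization, the number of rounds is
$$O(J\Lambda^2/v^2)=O(J\Lambda^4/\rho^2),$$
with an absolute constant. By (4), this is at most $n/4$ when $C_0$ is large.

**Step 3: the potential is preserved.** At the start of a stage, make $a_j$ the current arm. By (F2) and the definition of the greedy arm, $V$ does not decrease.

Now fix $\theta$ and put $y=\mu_{a_j}(\theta)$. We claim that (7) lowers each term $F_l(q_l(\theta),y)$ by at most $L\xi$.

First let $l>j$, and use (b). If $\psi_j(y)\ge1-\xi$, then $q_l$ moves by at most $\xi$. Otherwise $\phi_l(y)\le\xi$, so $F_l(\cdot,y)$ is non-increasing on $[\xi,1]$. In either case, (F1) shows that lowering $q_l$ costs at most $\xi$.

Next let $l=j$. The earlier stages of the current sweep ensure that
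$$q_{j-1}=\prod_{1\le j'<j}\phi_{j'}(\mu_{a_{j'}}),\qquad q_j^{\rm old}\le\prod_{1\le j'<j}\psi_{j'}(\mu_{a_{j'}}).$$
By (a), either $q_{j-1}\ge1-L\xi$ or $q_j^{\rm old}\le\xi$. In the first case, $q_j^{\rm new}$ is within $L\xi$ of the maximizer $\phi_j(y)$. In the second case, $0\le q_j^{\rm new}\le\phi_j(y)$ and (F1) give
$$F_j(q_j^{\rm new},y)\ge F_j(0,y)\ge F_j(q_j^{\rm old},y)-\xi.$$
This proves the claim.

There are at most $n$ stages, so at the end $V\ge v/2-\frac43nL\xi\ge v/4$ and $\alpha>1/24$. Let $A$ be the final pool and $a$ the current arm. By (F3), $\langle g_A,\mu_a-b\rangle\ge\alpha V\ge v/96$. ∎

### C. Proof of Proposition 1

We first make $s(P)$ small, using an entropy argument of the kind in [14]. Divide $\Theta$ into $\lceil(D_2n)^{1/\gamma_2}\rceil$ equal intervals, and let $U$ be the interval containing $\theta_*$. Every reward function varies by at most $1/n$ on each interval.

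Consider the PGP started from $P$, with histories $H_t$ and posteriors $P_t$. We have $\Pr(Y_{t+1}=1\mid H_t)=b(P_t)$. The probability $y_t=\Pr(Y_{t+1}=1\mid H_t,U)$ is within $1/n$ of $\mu_{a(P_t)}(\theta_*)$. Pinsker's inequality and the chain rule for mutual information give
$$2\sum_{t=0}^{n-1}\mathbb E\,(y_t-b(P_t))^2\le I(U;H_n)\le C\Lambda.$$
Hence $\mathbb E\,s(P_\tau)\le C\sqrt{\Lambda/n}$ for some deterministic $\tau<n$.

Our plan runs the PGP for $\tau$ rounds. If $P_\tau$ satisfies (3), it then runs the plans of Lemmas 3 and 4 for $P_\tau$, which take at most $n$ rounds. It uses the PGP in all remaining rounds. This plan is admissible.

Condition on $H_\tau$, and suppose that (3) holds for $P_\tau$. Use the notation of Appendix B for this distribution. Selecting $a$ on $A$ and $a_0$ outside $A$ has expected reward
$$b+\langle g_A,\mu_a-\mu_{a_0}\rangle\ge b+\frac{\rho}{24576\Lambda}-s\ge b+\beta\rho,$$
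provided that $C_0\ge50000$. The greedy arm for the final posterior does at least as well. Thus $\mathbb E[\rho(P')\mid H_\tau]\le(1-\beta)\rho(P_\tau)$.

If (3) fails, then $\mathbb E[\rho(P')\mid H_\tau]\le\rho(P_\tau)$, which is less than the right side of (3). In both cases,
$$\mathbb E[\rho(P')\mid H_\tau]\le(1-\beta)\rho(P_\tau)+\beta C_0\left[\Lambda(s(P_\tau)+\omega)+\Lambda^3\Big(\frac1{n\kappa}+\frac1{\sqrt n}\Big)\right].$$
Take expectations, and use $\mathbb E\rho(P_\tau)\le\rho(P)$ and the bound on $\mathbb E\,s(P_\tau)$. ∎

### D. Proof of Theorem 1

Let $\bar\rho_i$ be the expectation of $\rho$ at the posterior after epoch $i$, and let $n=2^i$. Iterate Proposition 1 over the $i^3$ blocks of this epoch. The initial value contributes at most $(1-\beta)^{i^3}\le e^{-ci^2}$. The tolerance in Algorithm 1 contributes at most $1/(\beta n)$. Hence, for every $\eta\in(0,1]$,
$$\bar\rho_i\le Ci^3\big(\omega(\eta)+2^{-i}\eta^{-\gamma_1}+2^{-i/2}\big).\tag{8}$$
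Small values of $i$ are covered by enlarging $C$.

Taking $\eta=2^{-i/(\gamma_1+\gamma_2)}$ gives $\bar\rho_i\le Ci^32^{-i\gamma/(1+\gamma)}$. A round $t$ in epoch $i+1$ satisfies $\mathbb E[r_t]\le\bar\rho_i$ and $2^i\le t\le Ci^32^i$. Since $\gamma/(1+\gamma)\le1/2$, the one-step bound follows. Summing over $t$ completes the proof. ∎

### E. Proof of Theorem 2

Take $\eta=\Delta/2$ and $\kappa=D_1\eta^{\gamma_1}$, so that $\omega(\eta)=0$. The regret in epoch $i+1$ is at most $Ci^32^i\bar\rho_i$. Let $i_*$ be the least $i$ with $2^i\ge4\kappa^{-2}\log(2/\kappa)$.

By (8), the first epoch and the terms with $i<i_*$ contribute at most
$$C\big(i_*^7/\kappa+i_*^62^{i_*/2}\big)\le C\kappa^{-1}\log^7(2/\kappa).$$
By Lemma 1, the other terms contribute at most
$$C\sum_{i\ge i_*}4^ie^{-2\cdot2^i\kappa^2}\le C\kappa^4\sum_{i\ge1}4^ie^{-2^i\kappa^2}\le C.\qquad∎$$

### F. Proof of Theorem 3

Assumption 1 for (2) follows from two elementary facts for $x,x'\in[-1,1]$. If $p\ge1$, then $2^{1-p}|x-x'|^p\le|x^{[p]}-x'^{[p]}|\le p|x-x'|$. If $p\le1$, both inequalities are reversed.

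**The greedy constraint.** Let $\Pr_\pm$ and $\mathbb E_\pm$ refer to $\theta_*=\theta_\pm$. Let $\mathcal L_t$ be the likelihood ratio of $\theta_+$ to $\theta_-$ after $t$ rounds, and put $Z_t=\mathcal L_t/4$.

At both parameter values, the gap between the arms is $\kappa_2-\kappa_1\ge\kappa_2/2$. The relaxed condition in the theorem therefore implies $\Pr(\theta_*=\theta_+\mid I_t=2)\ge1/3$ whenever the conditioning event has positive probability. Equivalently, $\Pr_+(I_t=2)\ge8\Pr_-(I_t=2)$. Writing $Z=Z_{t-1}$ and $\chi=\mathbf 1\{I_t=2\}$, this reads
$$\mathbb E_-[(Z-2)\chi]\ge0.\tag{9}$$

**The potential.** Let $\nu=\kappa_2/\kappa_1\ge2$, and define
$$f(z)=\begin{cases}z^\nu,&0\le z\le1,\\ 1+\nu(z-1)+\frac{\nu(\nu-1)}2(z-1)^2,&z>1.\end{cases}$$
Then $f''(z)=\nu(\nu-1)\min(z,1)^{\nu-2}$. Moreover $z^2f''(z)\le\nu^2f(z)$ for all $z$, since $f(z)\ge z^2$ for $z\ge1$.

For all $z\ge0$ we have $z^2+4(z-2)\le4(z-1)_+^2$. Indeed, the left side is negative for $z\le1$, and for $z\ge1$ the two sides differ by $3(z-2)^2$. Together with (9), this gives
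$$\mathbb E_-[Z^2\chi]\le4\,\mathbb E_-(Z-1)_+^2\le\frac8{\nu(\nu-1)}\,\mathbb E_-f(Z).\tag{10}$$

**Growth in one round.** When arm $k$ is selected, $Z_t=ZR$. Under $\Pr_-$, the factor $R$ has conditional mean $1$ and conditional variance $16\kappa_k^2/(1-4\kappa_k^2)\le18\kappa_k^2$. We bound the increase of $f$ by Taylor's formula.

For arm 2, the conditional expected increase is at most $9\nu(\nu-1)\kappa_2^2Z^2$. By (10), these selections contribute at most $72\kappa_2^2\,\mathbb E_-f(Z)$.

For arm 1, we have $R\le e^{5\kappa_1}$. Between $Z$ and $ZR$, the second derivative is therefore at most $e^{5\kappa_1\nu}f''(Z)\le2f''(Z)$, because $\kappa_1\nu=\kappa_2\le1/8$. The conditional expected increase is at most $18\kappa_1^2Z^2f''(Z)\le18\kappa_2^2f(Z)$.

Adding the two contributions gives $\mathbb E_-f(Z_t)\le(1+90\kappa_2^2)\,\mathbb E_-f(Z_{t-1})$. Since $f(Z_0)=4^{-\nu}$,
$$\mathbb E_-f(Z_t)\le4^{-\nu}e^{90\kappa_2^2t}\le0.3^\nu\qquad\text{for }t\le\frac1{500\kappa_1\kappa_2}=\frac{\nu}{500\kappa_2^2}.$$

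**The regret.** The inequality $z^2\ge2z+2(z-2)$ and (9) give $2\,\mathbb E_-[Z\chi]\le\mathbb E_-[Z^2\chi]$. Hence, by (10), for $t-1\le1/(500\kappa_1\kappa_2)$,
$$\Pr\nolimits_+(I_t=2)=4\,\mathbb E_-[Z\chi]\le8\,\mathbb E_-f(Z)\le8\cdot0.3^\nu<\tfrac34.$$
Each such round has expected regret at least $\frac1{17}\cdot\frac14\cdot\frac{\kappa_2}2$. There are at least $\min\{T,1/(500\kappa_1\kappa_2)\}$ such rounds, which proves the main bound. Statements (i) and (ii) follow by substitution. ∎

### G. Proof of Theorem 4

Put $z=2\Delta$ and $n=\lceil z^{-2\gamma_1}\rceil$. Each suboptimal selection costs at least $z^{\gamma_2}/16$. It suffices to show that each policy makes at least $z^{-2\gamma_1}$ such selections in the first $2n$ rounds with probability at least $c$.

**The PGP.** This policy selects arm 1 as long as $\mathcal L_t<16$. Under $\theta_+$, the increments of $\log\mathcal L_t$ due to arm 1 have mean at most $10\kappa_1^2$ and variance at most $25\kappa_1^2$. Over $\lfloor1/(50\kappa_1^2)\rfloor$ rounds, the total drift is at most $0.2$ and the total variance is at most $0.5$. By Kolmogorov's maximal inequality, $\log\mathcal L_t$ stays below $2.7<\log16$ with probability at least $0.9$. On this event, arm 1 is selected in every round up to $\lceil z^{-2\gamma_1}\rceil$.

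**The WAGP.** Generate the successive rewards of each arm in advance. Let $\hat\theta_{k,m}$ minimize the distance between $\mu_k(\theta)$ and the average of the first $m$ rewards of arm $k$. Put $\hat x_{k,m}=2\hat\theta_{k,m}-1$.

The WAGP averages the estimates $\hat\theta_{k,N_k}$ with weights proportional to the selection counts $N_k$, and selects an arm that is optimal at the result. On the instance (2), it therefore selects arm 2 whenever
$$N_1\hat x_{1,N_1}+N_2\hat x_{2,N_2}>0.\tag{11}$$

Let $\theta_*=\theta_-$ and $B=10/\gamma_2$, and take $\Delta$ small enough that $Bz\le1$. Consider two independent events.

The first is that the average of the first $n$ rewards of arm 1 exceeds its mean by at least $(B^{\gamma_1}+1)\kappa_1$. It implies $\hat x_{1,n}\ge Bz$. Since $\kappa_1\sqrt n\to1/16$ as $\Delta\to0$, the Berry–Esseen theorem shows that it has probability at least $c$ for small $\Delta$.

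The second is that the first $n$ centered partial sums of the rewards of arm 2 are all at least $-\sqrt n$. By Kolmogorov's inequality, it has probability at least $3/4$. The map from the sample mean to $\hat x_{2,m}$ is non-decreasing and $(8/\gamma_2)$-Lipschitz, and $\sqrt n\le nz$. So on this event, for all $m\le n$,
$$m\hat x_{2,m}\ge-nz-8\sqrt n/\gamma_2\ge-9nz/\gamma_2.$$

On both events, (11) holds whenever $N_1=n$ and $N_2\le n$. Arm 1 is then selected at most $n$ times in the first $2n$ rounds, so the suboptimal arm 2 is selected at least $n$ times.

The worst-case lower bound follows by taking $z=\lfloor T/2\rfloor^{-1/(2\gamma_1)}$. For the upper bound, the PGP has $\mathbb E[r_{t+1}]=\mathbb E\rho(\Pi_t)$, and Lemma 1 applies. ∎

### H. Proof of Theorem 5

Let $2\Delta=T^{-1/(2\gamma_1)}$, and define $\kappa_1,\kappa_2$ as in Section VI-D. On $\Theta=\{\frac12-\Delta,\frac12,\frac12+\Delta\}$, take Bernoulli arms with means
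$$\mu_1=\tfrac12+(-\kappa_1,\,0,\,\kappa_1),\qquad\mu_2=\tfrac12+(-3\kappa_2,\,\kappa_2,\,-2\kappa_2).$$
Any two values of the same function differ by an amount in $[\kappa_1,4\kappa_2]$, so Assumption 1 holds with the stated constants. The difference $\mu_2-\mu_1$ equals $\kappa_2$ at the middle point and is at most $-2\kappa_2$ at the outer points.

Suppose that only arm 1 has been selected in the first $t\le T$ rounds. Let $\ell_-$ and $\ell_+$ be the likelihood ratios of the outer points to the middle point. For every sequence of observations,
$$\ell_-\ell_+=(1-4\kappa_1^2)^t\ge\tfrac12,$$
and hence $\ell_-+\ell_+\ge\sqrt2$. Up to a positive factor, the posterior mean of $\mu_2-\mu_1$ is at most $1-2(\ell_-+\ell_+)<0$. Condition (1) then forces $\Pr(I_{t+1}=2)=0$. By induction, arm 2 is never selected in the first $T$ rounds, and the regret is $\kappa_2T/3=T^{1-\gamma/2}/24$.

For the converse, use epochs of lengths $1,2,4,\dots$. Throughout each epoch, select the greedy arm of the posterior at its start. This policy satisfies (1). After an epoch of length $m$ with arm $a$ and average observation $\bar Y$, let $\hat\theta$ minimize $|\mu_a(\theta)-\bar Y|$ over $\Theta$. Then
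$$D_1|\hat\theta-\theta_*|^{\gamma_1}\le2|\bar Y-\mu_a(\theta_*)|.$$
As in Lemma 1, each round of the next epoch has expected regret at most $Cm^{-\gamma/2}$. Summing over the epochs gives $CT^{1-\gamma/2}$. ∎
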